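\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Trim}{Trim}
\DeclareMathOperator{\Makespan}{Makespan}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\tw}{\mathrm{tw}}

\begin{document}
\begin{frontmatter}

\title{High-Accuracy Deadline Probabilities for Hierarchical Plans with Piecewise Polynomial, Normal or Exponential Durations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a sequence/parallel plan with independent random task durations, we ask how the cost of computing the probability of meeting a deadline grows with the accuracy. The earlier approximation schemes known to us need time at least linear in $1/\eps$. For the usual continuous models, much less suffices. Suppose that each duration is constant, or has a piecewise polynomial density that is at most $\kappa$ times the uniform density on its range. We compute the makespan distribution deterministically, with total variation error $\eps$, in time $\poly(\ell,\kappa)\,2^{O(\sqrt{\log(m+1)\log(1/\eps)})}$, where $\ell$ is the input length and $m$ is the number of pieces. If all durations are instead normal, exponential or constant, the time is $\poly(\ell,\log(1/\eps))$. We also compute the volume of a knapsack polytope with relative error $\eps$ in time $\poly(\ell)\,2^{O(\sqrt{\log(1/\eps)})}$. Both square-root exponents are optimal in the worst case, up to constant factors, if Subset Sum on $q$ integers of $O(q)$ bits requires time $2^{\Omega(q)}$. The first is optimal unconditionally among algorithms that output an explicit piecewise polynomial. A similar upper bound holds for a single deadline $T$ in networks of bounded treewidth whose piecewise polynomial densities are at most $\kappa/T$.
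\end{abstract}

\end{frontmatter}

\section{Introduction}

A hierarchical plan builds compound tasks by running simpler ones in sequence or in parallel. When the primitive tasks have uncertain durations, the user wants to know how likely the plan is to finish on time. Often the answer must be certain and precise. To verify that a deadline is missed with probability below $10^{-9}$, one needs nine correct digits.

Cohen, Shimony and Weiss~\cite{CSW} gave a deterministic approximation scheme for this problem. It passes discrete distributions up the task tree and trims their supports along the way. One of their arguments for it is that its error decreases about linearly with the work, while the error of sampling decreases as a square root. They handle continuous durations by discretizing them, and they ask whether a more compact representation, such as splines, could be used instead.

The question matters because the standard duration models are continuous: uniform, triangular, beta, histogram, normal and exponential. Continuity does not make exact computation easy. The problem is \#P-hard already for a sequence of uniform durations~\cite{DF}, where the distribution function can have exponentially many pieces. For unrestricted numerical data, the approximation schemes that we know of take time at least linear in $1/\eps$, even in this case~\cite{LS,AK}.

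We show that splines improve on every fixed power of $1/\eps$, and we determine by how much. Our main result, Theorem~\ref{thm:main}, concerns piecewise polynomial densities that are at most $\kappa$ times the uniform density on their own ranges. These ranges may differ in length by exponential factors. The algorithm computes the whole makespan distribution in time
\[
\poly(\ell,\kappa)\cdot 2^{O\left(\sqrt{\log(m+1)\,\log(1/\eps)}\right)},
\]
where $\ell$ is the input length and $m$ is the total number of pieces. For every $0<\delta\le1$, this is at most $(\ell\kappa)^{O(1/\delta)}\eps^{-\delta}$.

The reason is that few breakpoints matter. The $k$th derivative of the distribution function can jump only at a makespan obtained when all but $k$ tasks take their minimum durations. We prove that the distribution is close to a smooth one away from such points, uniformly over all time scales. We then replace the trimming of supports by a linear operator that preserves polynomials and has norm almost one.

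Section~\ref{sec:tight} sharpens the bound in two cases. For a sequence of uniform durations, the factor $\log(m+1)$ disappears, and the error can be made relative. For trees of normal, exponential and constant durations, the time is polynomial in the number of digits requested. Section~\ref{sec:lower} shows that the square-root exponents are optimal under a hypothesis on Subset Sum, and proves a matching unconditional bound on spline size. Section~\ref{sec:tw} treats non-hierarchical plans of bounded treewidth, under a stronger density bound. Related work is discussed in Section~\ref{sec:related}.

\section{Problem statement}\label{sec:problem}

A \emph{task tree} $\tau$ has $n$ leaves with independent durations $X_1,\dots,X_n$. A sequence node adds the durations of its children, and a parallel node takes their maximum. We may assume that the tree is binary. Let $L_v(x)$ be the duration of node $v$ when the leaves take the values $x$. Then
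\begin{equation}\label{eq:lip}
|L_v(x)-L_v(x')|\le\sum_i|x_i-x_i'|.
\end{equation}
We write $\mu_v$ for the law of $L_v(X)$. The duration of the root is the \emph{makespan}, and its law is $\mu_\tau$.

For a finite signed measure $\mu$, let $\|\mu\|$ be the total mass of $|\mu|$, and let $F_\mu(x)=\mu((-\infty,x])$. Primes on measures denote approximations. Logarithms are binary, and $\eps\le1/2$ is a power of two.

\begin{definition}
The \emph{deadline problem} is to compute $F_{\mu_\tau}(T)$ with additive error at most $\eps$, given $\tau$, a rational $T$, and $\eps$.
\end{definition}

Our algorithm returns a signed measure $\mu'$ with $\|\mu'-\mu_\tau\|\le\eps$. It consists of at most one atom and a piecewise polynomial density, so it solves the problem for all deadlines at once.

\begin{definition}
A task tree is \emph{$\kappa$-bounded} if each $X_i$ is either a constant $a_i\ge0$, or has a piecewise polynomial density $f_i\le\kappa/w_i$ on an interval $[a_i,a_i+w_i]$ with $a_i\ge0$.
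\end{definition}

Uniform durations have $\kappa=1$, and triangular ones have $\kappa=2$. A histogram with $M$ equal bins has $\kappa\le M$. A beta density with integer parameters and degree $d$ has $\kappa\le d+1$.

All breakpoints and coefficients are rational and are listed in binary. The bit length of the input is $\ell$, and running times count bit operations. Let $m\ge1$ be the total number of pieces and $d$ their maximum degree, so $n,m,d\le\ell$. Let $B_i$ be the set of right endpoints of the pieces of $f_i$. For a constant, $w_i=0$ and $B_i=\emptyset$.

\begin{example}
Run a task uniform on $[0,2]$ in parallel with a task of duration $1$, and then run a task uniform on $[0,1]$. The parallel node has an atom of mass $1/2$ at $1$. The makespan has density $x/2$ on $[1,2]$ and $(3-x)/2$ on $[2,3]$, so the deadline $2$ is met with probability $3/4$. The density jumps at $2$, which one delayed task can reach. It is continuous at $3$, which requires two delayed tasks.
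\end{example}

\section{Sum (sequence) nodes}

Convolution can multiply the numbers of pieces, so its result must be compressed. We first define the compression. We then describe how convolution acts on singularities.

Fix an integer $k\ge2$ and a half-open interval $I$, rescaled to $[0,1)$. Let $P_j$ be the Legendre polynomials on this interval, normalized so that $\sup|P_j|=1$. For a finite signed measure $\nu$ on $I$, put
\[
\Pi\nu=\sum_{j<k}(2j+1)\Big(\int P_j\,d\nu\Big)P_j .
\]
The operator $\Pi$ fixes polynomial densities of degree less than $k$, and
\begin{equation}\label{eq:legendre}
\sup|\Pi\nu|\le k^2\|\nu\|.
\end{equation}
Divide $I$ into $2nk^4$ equal bins. Let $A\nu$ spread the mass of each bin uniformly over that bin. Define
\[
\Trim_I\nu=A\nu+\Pi\nu-A\Pi\nu .
\]
Thus we keep a histogram of $\nu$, and use a polynomial to correct its shape inside the bins.

\begin{lemma}\label{lem:trim}
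We have $\|\Trim_I\nu\|\le(1+1/n)\|\nu\|$. If $\nu$ has a density $g$ with $k$ weak derivatives on $I$, then
\[
\|\Trim_I\nu-\nu\|\le 3|I|^k\int_I|g^{(k)}|.
\]
\end{lemma}

\begin{proof}
Markov's inequality~\cite{DL} states that $\sup|p'|\le2D^2\sup|p|$ on $[0,1]$ for polynomials of degree $D$. By~\eqref{eq:legendre}, the derivative of $\Pi\nu$ is at most $2k^4\|\nu\|$ in absolute value. Hence $\|\Pi\nu-A\Pi\nu\|\le\|\nu\|/n$. Since $\|A\nu\|\le\|\nu\|$, the first claim follows.

The operator $\Trim_I$ fixes every polynomial density $p$ of degree less than $k$. Therefore $\|\Trim_I\nu-\nu\|\le3\int_I|g-p|$. Take for $p$ the Taylor polynomial of $g$ at the left end of $I$.
\end{proof}

The factor $1+1/n$ is important. The tree may have depth $n-1$, and a fixed factor larger than one could amplify errors exponentially.

Call a finite signed measure \emph{$0$-regular} if it has the form $\mu=J\mu+g_\mu\,dx$, where $J\mu$ consists of finitely many atoms. Call it \emph{$(j+1)$-regular} if, in addition, $g_\mu$ has bounded variation and the measure $\partial\mu=dg_\mu$ is $j$-regular. It is \emph{regular} if it is $j$-regular for all $j$. The density $g_\mu$ is then the distribution function of $\partial\mu$, and the atoms of $\partial^j\mu$ are the jumps of the $j$th piecewise derivative of $F_\mu$.

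Suppose that none of $\mu,\partial\mu,\dots,\partial^k\mu$ has an atom in an open set $U$. Then $g_\mu$ has $k$ weak derivatives on $U$, and
\begin{equation}\label{eq:weak}
\int_U|g_\mu^{(k)}|\le\|\partial^k\mu\|.
\end{equation}

\begin{lemma}\label{lem:sum}
If $\mu$ and $\nu$ are regular, then so is $\mu*\nu$, and
\begin{align}
\partial^j(\mu*\nu)&=\partial^j\mu*\nu+\sum_{i<j}J\partial^i\mu*\partial^{j-i}\nu,\label{eq:sum}\\
J\partial^j(\mu*\nu)&=\sum_{i\le j}J\partial^i\mu*J\partial^{j-i}\nu.\label{eq:jump}
\end{align}
\end{lemma}

\begin{proof}
The atomic part of $\mu*\nu$ is $J\mu*J\nu$. The rest has density $g_\mu*\nu+J\mu*g_\nu$. Hence
\[
\partial(\mu*\nu)=\partial\mu*\nu+J\mu*\partial\nu .
\]
Both terms are again convolutions of regular measures, and $\partial J\mu=0$. Induction gives regularity and~\eqref{eq:sum}. Taking atomic parts gives~\eqref{eq:jump}.
\end{proof}

\section{Parallel nodes}

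Let $\mu\vee\nu$ be the image of the product measure $\mu\otimes\nu$ under the maximum. Its distribution function is $F_\mu F_\nu$. Both operations on measures are bilinear, and
\begin{equation}\label{eq:contract}
\|\mu*\nu\|\le\|\mu\|\|\nu\|,\qquad\|\mu\vee\nu\|\le\|\mu\|\|\nu\|.
\end{equation}

\begin{lemma}\label{lem:max}
If $\mu$ and $\nu$ are regular, then so is $\mu\vee\nu$. Each of its atoms is located at an atom of $\mu$ or of $\nu$, and
\[
\partial^j(\mu\vee\nu)=\sum_{i\le j}\binom ji\,\partial^i\mu\vee\partial^{j-i}\nu .
\]
\end{lemma}

\begin{proof}
The product $F_\mu F_\nu$ is absolutely continuous between the jumps of its factors. Its derivative there is $g_\mu F_\nu+F_\mu g_\nu$, which is the distribution function of $\partial\mu\vee\nu+\mu\vee\partial\nu$. The rest follows by induction.
\end{proof}

The density formulas in these two proofs also show that the atomless part of each $\mu_v$ has density at most $\sum_i\sup f_i$, where the sum is over the nonconstant leaves.

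\section{Task trees: mixed sequence/parallel}

Let $K_j(v)$ be the set of values $L_v(x)$ such that $x_i\in\{a_i\}\cup B_i$ for all $i$, and $x_i\ne a_i$ for at most $j$ indices. Then
\[
|K_j(v)|\le(m+1)^j .
\]
The only element of $K_0(v)$ is the minimum duration $a_v=L_v(a)$.

The next lemma allows general leaf laws. It also allows $a_i=-\infty$, which we use in Section~\ref{sec:tight}.

\begin{lemma}\label{lem:knots}
Suppose that each leaf law $\mu_i$ is regular, is supported in $[a_i,\infty)$, and has no atom except possibly at $a_i$. Suppose also that, for $1\le j\le k$, we have $\|\partial^j\mu_i\|\le\lambda_i^j$ and the atoms of $\partial^j\mu_i$ lie in $\{a_i\}\cup B_i$. Then, for every node $v$ and $j\le k$,
\[
\|\partial^j\mu_v\|\le\Big(\sum_{i\text{ below }v}\lambda_i\Big)^j,
\]
and the atoms of $\partial^j\mu_v$ lie in $K_j(v)$.
\end{lemma}

\begin{proof}
Use induction on the tree. Let $u,u'$ be the children of $v$, with norm bounds $\alpha^j$ and $\beta^j$. By Lemmas~\ref{lem:sum} and~\ref{lem:max} and by~\eqref{eq:contract}, in both cases
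\[
\|\partial^j\mu_v\|\le\sum_i\binom ji\alpha^i\beta^{j-i}=(\alpha+\beta)^j .
\]
At a sequence node, \eqref{eq:jump} places each atom in some $K_i(u)+K_{j-i}(u')\subseteq K_j(v)$.

At a parallel node, an atom $y$ lies in $K_j(u)$ or $K_j(u')$. Say $y=L_u(x)$. The measure $\partial^j\mu_v$ is supported in $[a_v,\infty)$, so $y\ge a_{u'}$. Setting all leaves below $u'$ to their minima therefore gives $L_v(x)=y$.
\end{proof}

One very short task makes the norm bound of Lemma~\ref{lem:knots} exponentially large. We remove this dependence by conditioning. At any given time scale, we treat the tasks that vary on a much smaller scale as constants.

\begin{definition}\label{def:smooth}
A probability measure $\mu$ is \emph{$(k,\theta,R)$-smooth away from} a finite set $K$ if its atoms lie in $K$ and the following holds for every $h>0$. The measure $\mu$ is the sum of a nonnegative measure of mass at most $\theta^k$ and a mixture, of total weight at most $1$, of probability measures $\mu_y$. On the set $U_h=\{x:\dist(x,K)>Rh\}$, each $\mu_y$ has a density $g_y$ with $k$ weak derivatives, and
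\[
h^k\int_{U_h}|g_y^{(k)}|\le\theta^k .
\]
\end{definition}

\begin{lemma}\label{lem:freeze}
Let $\tau$ be $\kappa$-bounded, let $0<\theta\le1/2$, and put
\[
R=2n^2m\kappa(d+1)^4/\theta^2 .
\]
Then each $\mu_v$ is $(k,\theta,R)$-smooth away from $K_{2k}(v)$.
\end{lemma}

\begin{proof}
The only possible atom of $\mu_v$ is $a_v$. Fix $h$, and put $\rho=Rh$ and $\sigma=\theta\rho/(nm\kappa)$. Call a leaf \emph{narrow} if $w_i\le\rho/n$, and \emph{wide} otherwise. Call a piece \emph{short} if its length is at most $\sigma$.

A wide leaf $i$ falls in a short piece with probability $q_i\le|B_i|\sigma\kappa/w_i\le|B_i|\theta/m$. Hence $\sum q_i\le\theta$. The probability that at least $k$ wide leaves fall in short pieces is at most $(\sum q_i)^k\le\theta^k$. This event gives the first summand in Definition~\ref{def:smooth}.

Outside this event, condition on which wide leaves fall in short pieces. Condition also on their values and on the values of all narrow leaves. We call these leaves \emph{frozen}. The other leaves remain independent, and each has a density made of polynomial pieces longer than $\sigma$. Let $\mu_y$ be the conditional law at $v$.

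Consider such a piece $p$, with length $s$ and mass $\pi$. By~\eqref{eq:legendre} with $d+1$ in place of $k$, we have $\sup|p|\le(d+1)^2\pi/s$. By Markov's inequality, the piece contributes at most
\[
2\sup|p^{(j-1)}|+s\sup|p^{(j)}|\le\pi\big(2(d+1)^4/s\big)^j
\]
to the norm of $\partial^j$ of the leaf law, for $j\ge1$. Lemma~\ref{lem:knots} therefore applies to the conditioned tree, with $\lambda_i=2(d+1)^4/\sigma$ and with the frozen leaves as constants. It gives
\[
\|\partial^k\mu_y\|\le\big(2n(d+1)^4/\sigma\big)^k=(\theta/h)^k .
\]

It also shows that every atom of $\mu_y,\dots,\partial^k\mu_y$ has the form $L_v(x)$. Here the frozen leaves take their given values, at most $k$ other leaves take values in their sets $B_i$, and the rest take their minima. Move each narrow coordinate of $x$ to $a_i$. Move each of the fewer than $k$ other frozen coordinates to the right end of its piece. Each move has length at most $\rho/n$, and the resulting duration lies in $K_{2k}(v)$. By~\eqref{eq:lip}, none of these atoms lies in $U_h$. Now apply~\eqref{eq:weak}.
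\end{proof}

We next choose the intervals on which to trim. Let $\theta$ be a power of $1/2$. Start with one interval, the \emph{window}, as generation $0$. Call a cell $I$ \emph{good} if $\dist(I,K)>R|I|$. Bisect every cell that is not good, and repeat until generation $1/\theta$ is reached.

In any generation, at most $(2R+2)|K|$ cells are not good. The final mesh therefore has at most $1+(2R+2)|K|/\theta$ cells. The operator $\Trim$ keeps the atoms of a measure, applies $\Trim_I$ to its atomless part in each cell, and discards the atomless part outside the window. It is linear, with norm at most $1+1/n$.

\begin{lemma}\label{lem:mesh}
Let $\mu$ be $(k,\theta,R)$-smooth away from $K$, and let the window have length at most $\omega$. Suppose that the atomless part of $\mu$ has density at most $\varphi$, and has mass at most $\eta$ outside the window. If
\begin{equation}\label{eq:theta}
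\theta^{k-1}\le\eta\qquad\text{and}\qquad(2R+2)|K|\varphi\omega\,2^{-1/\theta}\le\eta,
\end{equation}
then $\|\Trim\mu-\mu\|\le16\eta$.
\end{lemma}

\begin{proof}
The good cells of one generation have a common length $h$ and lie in $U_h$. Decompose $\mu$ as in Definition~\ref{def:smooth}. The first summand causes error at most $3\theta^k$ on these cells. By Lemma~\ref{lem:trim}, so does each $\mu_y$. The operator $\Trim_I$ is given by finitely many integrals of bounded functions, so it commutes with mixtures. The error in this generation is thus at most $6\theta^k$.

Over all generations, the good cells contribute at most $6(1+1/\theta)\theta^k\le12\eta$. The remaining cells have total length at most $(2R+2)|K|\omega2^{-1/\theta}$. They carry atomless mass at most $\eta$, and so contribute at most $3\eta$. The discarded mass contributes at most $\eta$.
\end{proof}

Set $\eta=\eps/(256n^2)$, and write $\Trim_v$ for the operator built at node $v$.

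\begin{algorithm}[h]
\DontPrintSemicolon
\If{$v$ is a leaf}{\Return its law}
Let $u,u'$ be the children of $v$\;
$\mu'_u=\Makespan(u)$ and $\mu'_{u'}=\Makespan(u')$\;
\eIf{$v$ is a sequence node}{$\nu=\mu'_u*\mu'_{u'}$}{$\nu=\mu'_u\vee\mu'_{u'}$}
\Return $\Trim_v\nu$, with coefficients rounded at a total error of at most $\eta$\;
\caption{$\Makespan(v)$}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:error}
Suppose that $\|\Trim_v\mu_v-\mu_v\|\le16\eta$ at every internal node, and that each leaf law is represented with error at most $17\eta$. Then Algorithm~\ref{alg} has error at most $\eps/n$ at every node.
\end{lemma}

\begin{proof}
Let $e_v=\|\mu_v'-\mu_v\|$. By linearity and~\eqref{eq:contract},
\[
e_v\le(1+1/n)(e_u+e_{u'}+e_ue_{u'})+17\eta .
\]
If $e_u,e_{u'}\le1/n$, this is at most $(1+1/n)^2(e_u+e_{u'})+17\eta$. By induction, a subtree with $s$ nodes and height $t$ has error at most $17\eta s(1+1/n)^{2t}$. This is at most $256n\eta=\eps/n$, which also justifies the condition on the children.
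\end{proof}

\begin{theorem}\label{thm:main}
For a $\kappa$-bounded task tree, a measure $\mu'$ with $\|\mu'-\mu_\tau\|\le\eps$, consisting of at most one atom and an explicit piecewise polynomial density, can be computed deterministically in time
\[
\poly(\ell,\kappa)\cdot2^{O\left(\sqrt{\log(m+1)\log(1/\eps)}\right)} .
\]
\end{theorem}

\begin{proof}
At node $v$, take $K=K_{2k}(v)$ and $R$ as in Lemma~\ref{lem:freeze}. The window runs from the minimum to the maximum duration of $v$. We may take $\omega=\sum_iw_i$ and $\varphi=\sum_{w_i>0}\kappa/w_i$. Let $\theta\le1/2$ be the largest power of $1/2$ that satisfies~\eqref{eq:theta} at all nodes. Lemmas~\ref{lem:freeze}--\ref{lem:error} give the error bound.

Since $\log(\varphi\omega)=O(\ell+\log\kappa)$ and $\log|K|=O(k\ell)$,
\[
1/\theta=O\big(\eta^{-1/(k-1)}+k\ell+\log(\kappa/\eta)\big).
\]
The number of bins at each node is polynomial in $\ell,\kappa,k,1/\theta$ and $|K|$. Their endpoints have polynomial bit length and do not depend on the computed approximations.

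By induction, each $\mu_v'$ is supported in $[a_v,\infty)$ and has no atom except at $a_v$. Its norm is at most $2$. At an internal node, its density on each bin, rescaled to $[0,1)$, thus has coefficients of size $2^{O(k)}$. We round in these coordinates, so bit lengths do not grow with the depth. Convolution, multiplication and integration of explicit rational piecewise polynomials take polynomial time.

The total time is therefore polynomial in $\ell,\kappa,k,1/\theta$ and $|K|\le(m+1)^{2k}$. Choose
\[
k=1+\Big\lceil\sqrt{\log(1/\eps)/\log(m+1)}\,\Big\rceil .
\]
Then $(m+1)^{2k}$ and $\eta^{-1/(k-1)}\le256n^2\eps^{-1/(k-1)}$ both satisfy the stated bound.
\end{proof}

\begin{corollary}
The expected makespan of a $\kappa$-bounded task tree can be computed with relative error $\eps$ within the same time bound.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with error $\eps/(2n\kappa)$, and return $a_\tau+\int(x-a_\tau)\,d\mu'$. The error is at most $\eps\max_iw_i/(2\kappa)$. The density bound gives $\mathbb EX_i\ge w_i/(2\kappa)$, and the makespan is at least $X_i$.
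\end{proof}

\section{Tightening the running time}\label{sec:tight}

The set $K$ can be made smaller in two cases. The first is a \emph{linear plan}, which has only sequence nodes.

\begin{theorem}\label{thm:linear}
For a $\kappa$-bounded linear plan with at most $M$ pieces per leaf, the conclusion of Theorem~\ref{thm:main} holds with $M$ in place of $m$.
\end{theorem}

\begin{proof}
Let $K'(v)$ consist of the values $L_v(x)$ in which the $2k$ widest leaves below $v$ take any values in $\{a_i\}\cup B_i$, and all others take their minima. If there are fewer than $2k$ leaves, use them all. Then $|K'(v)|\le(M+1)^{2k}$.

Lemma~\ref{lem:freeze} holds with $K'(v)$ in place of $K_{2k}(v)$. Indeed, if at most $2k$ leaves below $v$ are wide, the moves in its proof produce an element of $K'(v)$. Otherwise, more than $k$ leaves are unfrozen, and their laws have no atoms. By~\eqref{eq:jump}, none of $\mu_y,\dots,\partial^k\mu_y$ then has an atom. Repeat the proof of Theorem~\ref{thm:main} with $K'(v)$.
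\end{proof}

For uniform durations, exponential tilting turns the additive error into a relative one.

\begin{theorem}\label{thm:volume}
For positive rationals $w_1,\dots,w_n,T$, the volume $V$ of the knapsack polytope $\{x\in[0,1]^n:\sum_iw_ix_i\le T\}$ can be computed deterministically with relative error $\eps$ in time $\poly(\ell)\,2^{O(\sqrt{\log(1/\eps)})}$.
\end{theorem}

\begin{proof}
Scale so that $T=1$. Replacing a weight $w_i>1$ by $1$ multiplies $V$ by $w_i$, so assume that all $w_i\le1$. Let $S$ be a sum of independent variables uniform on $[0,w_i]$, with distribution function $F$. Then $V=F(1)$.

The function $F$ is log-concave by Pr\'ekopa's theorem~\cite{Pre}. Scaling the polytope gives $F(x)\ge x^nV$ for $0\le x\le1$. The left derivative $\gamma^*$ of $\ln F$ at $1$ therefore lies in $[0,n]$, and $F(x)\le Ve^{\gamma^*(x-1)}$ for all $x$. Put $Z(\gamma)=\mathbb Ee^{\gamma(1-S)}$. Integration by parts gives
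\[
Z(\gamma^*)=e^{\gamma^*(1-n)}F(n)+\int_0^n\gamma^*e^{\gamma^*(1-x)}F(x)\,dx\le(1+n^2)V .
\]
Changing $\gamma$ by at most $1/n$ changes $Z$ by a factor of at most $e$. Moreover, $Z$ is an explicit product of elementary functions. Choose a multiple $\gamma$ of $1/n$ in $[0,n]$ that minimizes $Z$ among such multiples, up to a factor of $2$. Then $Z(\gamma)\le11n^2V$.

Let $\widetilde S$ be a sum of independent variables with densities proportional to $e^{-\gamma x}$ on $[0,w_i]$. Then
\[
V=Z(\gamma)\,\mathbb E\big[e^{-\gamma(1-\widetilde S)}\mathbf 1_{\widetilde S\le1}\big].
\]
The integrand lies in $[0,1]$, and its expectation is at least $1/(11n^2)$. It suffices to know the law of $\widetilde S$ with error a small constant times $\eps/n^2$.

The $i$th tilted density is at most $(1+\gamma w_i)/w_i\le(n+1)/w_i$. A Taylor polynomial of degree $O(n+\log(1/\eps))$ approximates $e^{-\gamma x}$ on $[0,1]$ with relative error a small constant times $\eps/n^3$. After normalization, this gives a $2(n+1)$-bounded linear plan with one piece per leaf. Apply Theorem~\ref{thm:linear}, and integrate against its output.
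\end{proof}

The second case is that of densities with no breakpoint other than their minimum.

\begin{theorem}\label{thm:analytic}
Suppose that every leaf of a task tree has duration $X_i=c_i+s_iY_i$, where $c_i$ and $s_i\ge0$ are rational, and $Y_i$ is standard normal or standard exponential. Then a measure $\mu'$ as in Theorem~\ref{thm:main} can be computed deterministically in time $\poly(\ell,\log(1/\eps))$.
\end{theorem}

\begin{proof}
Put $B_i=\emptyset$. Let $a_i=-\infty$ for a normal leaf with $s_i>0$, and $a_i=c_i$ otherwise. Take $k=1+\lceil\log(1/\eta)\rceil$.

Let $s_i>0$ and $j\ge1$. An exponential leaf has $\|\partial^j\mu_i\|=2s_i^{-j}$. A normal leaf has $\|\partial^j\mu_i\|\le\sqrt{j!}\,s_i^{-j}$, because the $j$th monic Hermite polynomial has second moment $j!$. So Lemma~\ref{lem:knots} applies with $\lambda_i=2k/s_i$.

Given $\theta\le1/2$, choose an integer $z=O(k\log(1/\theta)+\log n)$ with $P(\max_i|Y_i|>z)\le\theta^k\le\eta$. Put $R=2kn^2z/\theta$. Order the leaves by increasing $s_i$. Let $x^{(r)}$ equal $c_i$ on the first $r$ leaves and $a_i$ on the others. Let $K$ consist of the finite values among $L_v(x^{(0)}),\dots,L_v(x^{(n)})$.

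We check that $\mu_v$ is $(k,\theta,R)$-smooth away from $K$. Given $h$, freeze the leaves with $zs_i\le Rh/n$. Outside an event of probability $\theta^k$, each of them is within $Rh/n$ of $c_i$. For the other leaves, $\sum\lambda_i\le2kn^2z/(Rh)=\theta/h$. By Lemma~\ref{lem:knots}, the conditional measures $\mu_y,\dots,\partial^k\mu_y$ can have an atom only at the conditional minimum. If that minimum is finite, it lies within $Rh$ of $K$. Inequality~\eqref{eq:weak} completes the check.

Use as the window the part of $[a_v,\infty)$ within distance $z\sum_is_i$ of $L_v(c)$. By~\eqref{eq:lip}, it misses mass at most $\eta$. Take $\varphi=\sum_{s_i>0}1/s_i$. The first condition in~\eqref{eq:theta} holds for all $\theta\le1/2$. The second holds for some $1/\theta=O(\ell+\log(1/\eta))$.

Represent each nonconstant leaf density, on the part of its support where $|Y_i|\le z$, by a Taylor polynomial with rounded coefficients. Degree $O(z^2+\log(1/\eta))$ gives error at most $17\eta$. Lemmas~\ref{lem:mesh} and~\ref{lem:error} now apply. Since $|K|\le n+1$, all quantities in the running time are polynomial in $\ell$ and $\log(1/\eps)$.
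\end{proof}

\section{Complexity results}\label{sec:lower}

All lower bounds in this section use uniform durations, so $\kappa=1$ and $m=n$. The following construction stores a list of integers in each of $k$ parallel nodes. Finite differences of the makespan distribution then detect their sums.

\begin{lemma}\label{lem:gadget}
Let $k\ge2$ and $W\ge1$. Let $A_1,\dots,A_k\subseteq\{0,\dots,W\}$ be nonempty sets of total size $n$. Put
\[
H=2nW,\qquad h=\frac1{8k(8n)^{k+1}},\qquad \eps_0=\frac1{16}\Big(\frac h{8H}\Big)^k .
\]
Let $\tau$ run $k$ groups in sequence, where group $g$ runs in parallel one task uniform on $[0,H+s]$ for each $s\in A_g$. Suppose that $\sup|G-F_{\mu_\tau}|\le\eps_0$. With $\Delta G(x)=G(x+h)-G(x)$, define
\[
D_G(t)=(4H/h)^k\big(\Delta^kG(kH+t)-\Delta^kG(kH+t-kh)\big).
\]
Then $|D_G(t)|>1/2$ if $t\in A_1+\dots+A_k$, and $|D_G(t)|<1/2$ for every other nonnegative multiple $t$ of $1/2$.
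\end{lemma}

\begin{proof}
Group $g$ has an atomless law $\nu_g$, with distribution function
\[
F_g(x)=\prod_{s\in A_g}\min\{1,x/(H+s)\}\qquad(x\ge0).
\]
We have $F_g(H)\ge1-nW/H=1/2$. So at each point $H+s$, the measure $\partial\nu_g$ has an atom of mass $-F_g(H+s)/(H+s)\le-1/(4H)$. Its only other possible atom is at $0$.

By~\eqref{eq:jump}, $J\partial^k\mu_\tau=J\partial\nu_1*\dots*J\partial\nu_k$. Terms that use an atom at $0$ are located at or below $(k-1)(H+W)<kH$. All other terms have the same sign. Write $F=F_{\mu_\tau}$. For $t\ge0$, the jump of $F^{(k)}$ at $kH+t$ therefore has magnitude at least $(4H)^{-k}$ if $t\in A_1+\dots+A_k$, and is zero otherwise.

The function $F$ is continuous and is polynomial between consecutive integers. There, Lemma~\ref{lem:knots} with $\lambda_i=2/H$ gives $|F^{(k+1)}|\le(2n/H)^{k+1}$. Since $kh<1/2$, each of the two differences in $D_F(t)$, divided by $h^k$, is within
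\[
kh(2n/H)^{k+1}\le(4H)^{-k}/8
\]
of the corresponding one-sided value of $F^{(k)}$. Thus $|D_F(t)|$ is at least $3/4$ in the first case and at most $1/4$ in the second. Finally, $|D_G-D_F|\le(4H/h)^k2^{k+1}\eps_0=1/8$.
\end{proof}

We first show, with no complexity assumption, that the spline size in Theorem~\ref{thm:main} is optimal in the worst case, up to the constant in the exponent.

\begin{theorem}\label{thm:size}
For all integers $2\le k\le M$, there are a task tree with $n=kM$ uniform durations and an $\eps$ with $\log(1/\eps)=\Theta(k^2\log M)$ for which the following holds. Every function with $P$ polynomial pieces of degree at most $D$ that is uniformly within $\eps$ of $F_{\mu_\tau}$ satisfies
\[
P(D+1)\ge\frac{M^k}{2k+1}.
\]
As $M\to\infty$, the right side is $2^{\Omega(\sqrt{\log n\,\log(1/\eps)})}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:gadget} with $A_g=\{jM^{g-1}:0\le j<M\}$ and $W=M^k$, and round $\eps_0$ down to a power of two. The sumset is $\{0,\dots,M^k-1\}$. Hence $D_G^2-1/4$ alternates in sign on the $2M^k$ points $0,\frac12,1,\dots,M^k-\frac12$. This function involves $2k+1$ translates of $G$, so it has at most $(2k+1)P$ pieces, of degree at most $2D$. Each piece contains at most $2D+1$ of these points.
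\end{proof}

For algorithms that return a single probability, we reduce from Subset Sum. Let $\mathrm{SS}_c$ be that problem for $q$ positive integers of at most $cq$ bits each.

\begin{theorem}\label{thm:hard}
For every constant $c$ there is a constant $C$ with the following properties.
\begin{enumerate}
\item[(a)] If the deadline problem for task trees with uniform durations can be solved in time $O(\ell^a\eps^{-b})$, for constants $a\ge1\ge b>0$, then $\mathrm{SS}_c$ can be solved in time $\poly(q)\,2^{C\sqrt{ab}\,q}$.
\item[(b)] $\mathrm{SS}_c$ reduces in polynomial time to polynomially many deadline problems for linear plans with $q$ uniform durations and $\log(1/\eps)\le Cq^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $k=2\lceil\sqrt{a/b}\,\rceil$. Split the integers into $k$ groups of nearly equal size, and let $A_g$ be the set of subset sums of group $g$. The tree of Lemma~\ref{lem:gadget} has $\ell\le\poly(q)2^{q/k}$ and
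\[
\log(1/\eps_0)=O(k^2\log n+k\log W)=O(kq+k^2\log k).
\]
Its distribution function at $2k+1$ points decides the instance. Since $k$ is constant, the time is $\poly(q)2^{aq/k+O(bkq)}$.

(b) Let the integers be $s_1,\dots,s_q$, put $B=1+\sum_is_i$, and assume that the target satisfies $0\le s<B$. For each $r\in\{0,\dots,q\}$, put $w_i=q(s_i+B)$ and $T=q(s+rB)$. The subsets of $w$-weight $T$ are exactly the solutions of cardinality $r$. By inclusion--exclusion, a sequence of tasks uniform on $[0,w_i]$ has distribution function
\[
F(x)=\frac1{q!\prod_iw_i}\sum_{S\subseteq\{1,\dots,q\}}(-1)^{|S|}\Big(x-\sum_{i\in S}w_i\Big)_+^q .
\]
Accuracy $2^{-O(q^2)}$ determines $F$ exactly at integers. On each of $[T-q,T]$ and $[T,T+q]$, the function is a polynomial of degree at most $q$, which we recover from $q+1$ values. The two polynomials differ exactly when a solution of cardinality $r$ exists.
\end{proof}

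Suppose that, for some $c$, the problem $\mathrm{SS}_c$ requires time $2^{\Omega(q)}$. The algorithms known to us all take such time; see, for example,~\cite{OAI}. Part (a) then bounds $ab$ below by a positive constant. This matches the trade-off $\ell^{O(1/\delta)}\eps^{-\delta}$ of Theorem~\ref{thm:main}.

In particular, the constant in the exponent of that theorem cannot be made arbitrarily small. A running time $\ell^{a_0}2^{\xi\sqrt{\log(m+1)\log(1/\eps)}}$ is $O(\ell^{a_0+\xi r/2}\eps^{-\xi/(2r)})$ for every fixed $r>0$, and the product of these exponents tends to $\xi^2/4$ as $r$ grows. Part (b) gives the same conclusion for Theorem~\ref{thm:volume}.

The Exponential Time Hypothesis has recently been refuted (see~\cite{MIT}), and we do not use it. The weaker Satisfiability Hypothesis~\cite{SH,MIT} says that, for every $\delta>0$, satisfiability of CNF formulas of length $L$ has no deterministic $O(2^{L^{1-\delta}})$-time algorithm. The textbook reduction~\cite{CLRS} turns such a formula into a Subset Sum instance with $O(L)$ integers of $O(L)$ bits. Under this hypothesis, part (b) excludes deterministic time $\poly(\ell)2^{(\log(1/\eps))^{1/2-\delta}}$, even for linear plans.

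The same hypothesis prevents an extension of Theorem~\ref{thm:main} to discrete durations. With $X_i$ uniform on $\{0,s_i\}$, accuracy $2^{-q-2}$ decides Subset Sum. Such an extension would do so in time $2^{O(\sqrt{q\log q})}$.

\section{Shared tasks and other generalizations}\label{sec:tw}

A task that precedes several compound tasks makes their completion times dependent. Such plans are described by an \emph{activity network}: a directed acyclic graph with independent nonnegative durations on its arcs. The makespan is the length of a longest path. Dummy arcs of duration zero are allowed.

The next theorem needs a stronger assumption than Theorem~\ref{thm:main}. Each density is bounded relative to the deadline, not relative to its own range.

\begin{theorem}\label{thm:tw}
Let an activity network be given with a deadline $T>0$ and a tree decomposition of width $\tw\ge1$ of its underlying undirected graph. Suppose that every non-dummy arc has a piecewise polynomial density at most $\kappa/T$. The probability of meeting the deadline can be computed deterministically, with additive error $\eps$, in time
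\[
\Big(\ell\kappa\,2^{\sqrt{\log\ell\,\log(1/\eps)}}\Big)^{O(\tw)} .
\]
\end{theorem}

We use two classical facts about a polynomial $p$ of degree at most $D$ on $\mathbb R^N$~\cite{PK,BV}.
\begin{enumerate}
\item[(F1)] If a polytope $P$ has integer vertices, then $r^D\sum_{x\in P\cap(\mathbb Z/r)^N}p(x)$ is a polynomial in the positive integer $r$. Its degree is at most $D+N$, and its coefficient of $r^{D+N}$ is $\int_Pp$.
\item[(F2)] For fixed polytopes $P_i$, the integral of $p$ over the Minkowski sum $\sum_i\lambda_iP_i$ is a polynomial of degree at most $D+N$ in $\lambda\ge0$.
\end{enumerate}

\begin{proof}
Scale so that $T=1$, and let $N$ be the number of non-dummy arcs. For functions $f_e$ on $[0,1)$, define
\[
\Phi(f)=\int\mathbf 1[\text{makespan}(x)\le1]\prod_ef_e(x_e)\,dx .
\]
This expression is multilinear, and $|\Phi(f)|\le\prod_e\|f_e\|_1$. We evaluate it exactly when few breakpoints lie off a lattice, and then reduce to that case.

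\emph{Step 1: all breakpoints are multiples of $1/Q$.} Multiply all times by the integer $Q$. The feasible part of a unit lattice cube $C$ is the projection to $x$ of
\begin{equation}\label{eq:lift}
\{(x,z):\ x\in C,\quad0\le z_v\le Q,\quad x_{uv}\le z_v-z_u\text{ for every arc }uv\},
\end{equation}
where $x_{uv}=0$ for dummy arcs. The constraint matrix is an incidence matrix extended by unit rows and columns, so it is totally unimodular~\cite{Sch}. The polytope and its projection thus have integer vertices.

Sum the integrand over the grid $(\mathbb Z/r)^N$, and multiply by $r^{Nd}$. By (F1), the result is a polynomial in $r$ whose coefficient of $r^{N(d+1)}$ is the required integral. Half-open cubes are handled by inclusion--exclusion over faces, which do not affect this coefficient. It suffices to compute the sums for $r=1,\dots,N(d+1)+1$.

For a grid point $x$, let $z_v$ be the length of a longest path ending at $v$. These values are characterized by local conditions: $z_v=0$ at sources, $z_v\ge z_u+x_{uv}$ on each arc, and equality holds on some arc entering each non-source vertex. Dynamic programming on the tree decomposition therefore computes the sum. For each vertex of a bag, it records $z_v\in\{0,1/r,\dots,Q\}$ and whether an incoming equality has been seen. The time is $(Q\ell)^{O(\tw)}$.

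\emph{Step 2: $j\le k$ arcs are exceptional.} Keep the scaling of Step 1. Suppose that each exceptional function is a fixed polynomial on an interval $[\alpha_e,\beta_e)\subseteq[0,Q]$, and is zero elsewhere. Let $t\in\mathbb R^{2j}$ list these endpoints. Consider the open chambers cut out by the hyperplanes
\[
\sigma\cdot t\in\mathbb Z,\qquad\sigma\in\{0,\pm1\}^{2j}\setminus\{0\}.
\]
We claim that $\Phi$ is a polynomial in $t$, of degree at most $N(d+1)$, on each chamber inside the region $0\le\alpha_e\le\beta_e\le Q$.

In~\eqref{eq:lift}, replace the exceptional sides of $C$ by $[\alpha_e,\beta_e]$. Each coordinate of $t$ occurs in one constraint. By total unimodularity, every slack at a basic solution equals an integer plus $\sigma\cdot t$, for some $\sigma\in\{0,\pm1\}^{2j}$. The feasible bases are therefore constant on a chamber. So the polytope is either empty throughout the chamber, or has a support function that is affine in $t$. The same holds for its projection. In the second case, convex combinations of parameters correspond to Minkowski combinations of the projections. Now (F2) proves the claim.

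By lexicographic perturbation, find a chamber in this region whose closure contains the given $t$. It is described by $2^{O(j)}$ inequalities, with coefficients in $\{0,\pm1\}$ and integer right sides. Maximize their minimum slack by linear programming. By Cramer's rule, the optimum is at least $1/(2j+1)!$.

The chamber thus contains a product grid with $N(d+1)+1$ points on each axis and common denominator $\ell^{O(j)}$. Evaluate $\Phi$ on this grid by Step 1, and interpolate. Since $\Phi$ is continuous in $t$, this gives its exact value at the given point. The time is $(Q\ell^k)^{O(\tw)}$.

\emph{Step 3: the general case.} Let $\bar f_e$ be the histogram of $f_e$ on $Q$ equal bins of $[0,1)$. The variations of the functions $f_e$ sum to at most $(d+3)m\kappa$. Hence
\[
\sum_e\|f_e-\bar f_e\|_1\le\theta:=(d+3)m\kappa/Q .
\]
Choose $Q=\lceil2(d+3)m\kappa\,\eps^{-1/k}\rceil$. Expand $\Phi$ using $f_e=\bar f_e+(f_e-\bar f_e)$. The terms with more than $k$ differences contribute at most $\sum_{j>k}\theta^j\le\theta^k\le\eps$.

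In each remaining term, split every difference into $-\bar f_e$ and the individual pieces of $f_e$. This gives $\ell^{O(k)}$ instances of Steps 1 and 2. The total time is $(\ell^k\kappa\eps^{-1/k})^{O(\tw)}$. Take $k=\lceil\sqrt{\log(1/\eps)/\log\ell}\,\rceil$.
\end{proof}

Correlated durations can be treated by conditioning, as in~\cite{CSW}. Suppose that the leaves of a tree are independent given a discrete variable with $s$ values, and that each conditional tree is $\kappa$-bounded. Averaging $s$ runs of Algorithm~\ref{alg} preserves the error bound.

\section{Discussion}

The cost of accuracy depends on where the task densities have breakpoints. Normal and exponential durations create few singular points, and a tree of them costs a polynomial in the number of digits. Upper endpoints, as in uniform durations, let a plan encode Subset Sum. A singularity built from many endpoints is very faint, however, and this is what produces the square root.

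\paragraph{Practical use} We have not optimized the polynomial factors, which are large, and we report no experiments. At moderate accuracy, earlier schemes may well be faster. The mesh is chosen for the worst case, so an implementation should probably refine it adaptively.

\paragraph{Relative error} We obtain relative error for the expected makespan and for the knapsack polytope. For general task trees, the guarantee on deadline probabilities is additive. A relative guarantee at the same cost remains open.

\paragraph{Many time scales in networks} We do not know whether Theorem~\ref{thm:tw} holds under the weaker density assumption of Theorem~\ref{thm:main}. We also do not know whether Theorem~\ref{thm:analytic} extends to bounded treewidth.

\section{Related work}\label{sec:related}

We review exact methods, approximation schemes, and the sources of our techniques.

\paragraph{Exact makespan distributions} Martin~\cite{Mar} propagated polynomial densities through series-parallel reductions. Sahner and Trivedi~\cite{ST} did the same with exponential polynomials. These representations can grow exponentially. Exact computation is \#P-hard for discrete activity networks~\cite{Hag} and for sums of uniform variables~\cite{DF}. The proof of Theorem~\ref{thm:hard}(b) follows the interpolation idea of~\cite{DF}, while tracking the precision. Ando~\cite{Ando26} proves hardness on general graphs for identically distributed lengths, including normal and exponential ones. He also gives an exact algorithm for identically distributed uniform lengths at bounded treewidth, which is the closest precedent for Step 1 of Theorem~\ref{thm:tw}.

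\paragraph{Approximation schemes} Our traversal of the tree, with a compression step between operations, follows Cohen, Shimony and Weiss~\cite{CSW}, who also proposed splines as a direction. For sums, Li and Shi~\cite{LS} give a fully polynomial scheme that builds on algorithms for counting knapsack solutions~\cite{GKM}. Ando and Kijima~\cite{AK} approximate the knapsack polytope volume in time $O(n^3/\eps)$. Gunluk~\cite{Gun} treats a fixed number of separable convex constraints. For the discrete knapsack count, Chen, Ma, Mao and Zhang~\cite{CMMZ} reach randomized time $O_\delta(n+\eps^{-1-\delta})$.

At bounded treewidth, Ando~\cite{Ando19} gives a scheme for uniform lengths whose running time has exponent $O(\tw^2)$ in $1/\eps$. It has relative error and needs no density bound, so Theorem~\ref{thm:tw} improves the dependence on $\eps$ but does not subsume that result.

\paragraph{Numerical and analytic techniques} Piecewise polynomial arithmetic on random variables is used in software such as PaCAL~\cite{KJ}. Meshes graded toward singularities are standard in numerical analysis~\cite{GB}, and the smoothing effect of convolution is a basic property of B-splines~\cite{DL}. Our contribution is to bound the number of relevant singularities under nested sums and maxima, at all scales, and to make compression stable at any depth.

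Exponential tilting is classical and appears in recent knapsack algorithms~\cite{CMMZ}. The truncated expansion in Step 3 of Theorem~\ref{thm:tw} resembles their treatment of exceptional weights, and the error reduction for branching programs in~\cite{BCG}. Splitting Subset Sum into lists of partial sums goes back to Horowitz and Sahni~\cite{HS}.

\end{document}
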